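# A Poisson Limit for Effective Scenarios in Sampled Wasserstein Distributionally Robust Optimization with Piecewise Affine Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which scenarios are effective when a Wasserstein distributionally robust problem is built on $N$ independent draws in $\mathbb R^d$, $d\ge2$. The cost is convex and piecewise affine in the uncertainty, transportation is Euclidean, and the radius is fixed. The density is continuous and positive, either on a convex body or on $\mathbb R^d$ with exponentially bounded tails. The limiting problem is assumed to have a unique solution satisfying explicit nondegeneracy conditions.

For the 1-Wasserstein distance, we find the almost sure joint limit of the scenarios, their effectiveness, and the worst-case transportation plan. On a critical region, a scenario is effective with the probability that an explicit Poisson process on a ray is empty. This probability lies strictly between zero and one at every radius under full support, and at every small radius for right-hand-side uncertainty on a bounded support. In this regime there is no limiting set of effective scenarios. For right-hand-side uncertainty, predicting effectiveness then has a sharp threshold at data precision $N^{-1/(d-1)}$. Under full support, confining the worst-case distribution to the sample lowers the optimal value asymptotically by an explicit constant times $N^{-2/(d-1)}$. For Wasserstein orders above one, with bounded support and nonzero slopes, we obtain a Poisson–Voronoi limit in which at least a fraction $1/e$ of the scenarios is ineffective.

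**Keywords:** Distributionally robust optimization, Wasserstein distance, effective scenarios, Poisson approximation, scenario reduction

## 1 Introduction

Distributionally Robust Optimization (DRO) selects a decision that performs best against the worst distribution in an ambiguity set. Wasserstein balls are among the most widely used ambiguity sets [5, 12, 14]. For problems with recourse, the ball is often restricted to distributions on a finite list of sampled scenarios, which makes the inner problem a linear program [11, 18].

A scenario in such a model is *effective* if forbidding the worst-case distribution to use it lowers the optimal value. Rahimian, Bayraksan, and Homem-de-Mello [16] introduced this notion for the total variation distance. There, apart from ties, effectiveness is decided by comparing the cost of a scenario with a quantile. This led to effective regions for continuous newsvendor models [17] and to consistent scenario reduction for Conditional Value-at-Risk [1].

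Zhou and Bayraksan [18] gave sufficient conditions for effectiveness and ineffectiveness under the Wasserstein distance on a fixed finite support. They observed that cost can be a poor guide in this setting. Among their directions for future work are continuous distributions, scenario reduction, and the prediction of effectiveness by classification methods.

All three directions depend on whether effectiveness reflects the underlying problem or the particular sample. We answer this question for piecewise affine costs and Euclidean transportation, under Assumptions A1–A3 below.

- **The limit law** (Theorem 1). For the 1-Wasserstein distance, the support splits into a region where scenarios are ineffective, a region where they are effective, and a critical region. A scenario at a critical point $\xi$ is effective with limiting probability
$$\exp\Big(-\theta\int_0^\infty r^{d-1}f(\xi+ru)\,dr\Big),$$
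where $f$ is the density, $u$ is the direction of steepest cost increase, and $\theta$ is determined by a scalar equation. The theorem also gives the limiting worst-case plan and the extent of exact scenario removal. Under full support, $0<\theta<\infty$ at every radius (Proposition 1).
- **The limits of prediction** (Theorem 2). Suppose that only right-hand sides are random, the critical region has positive probability, and $0<\theta<\infty$. A predictor that knows the model and sees all scenarios on a grid much coarser than $N^{-1/(d-1)}$ misclassifies an explicit positive fraction of them. A much finer grid permits vanishing error.
- **The exact discretization error** (Theorem 3). Under full support, or on a bounded support under an additional condition, we find the leading term of the error caused by restricting the ball to the sample. Its order is $N^{-2/(d-1)}$.
- **Higher orders** (Theorem 4). For every Wasserstein order $p>1$ on a bounded support, effectiveness follows one universal function of the worst-case likelihood ratio wherever the cost has nonzero slope.

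The mechanism for $p=1$ is as follows. In the continuous problem, moving mass in direction $u$ gains exactly its transportation price, so many plans are optimal. In a sample, scenarios are not aligned in that direction, and the price must fall slightly before the budget can be spent. A scenario then becomes ineffective when another scenario lies in a thin cone ahead of it. The budget forces the expected number of scenarios in this cone to stay of order one.

The closest asymptotic work we know is that of Blanchet and Kang [4]. They study a sample-supported model with quadratic cost and shrinking radius, and obtain dimension-dependent limit laws for a profile function. General discretization bounds for DRO [8, 13] work through the covering radius of the scenario set. That radius is at least of order $N^{-1/d}$, and it is infinite under full support. Selection among tied plans for the distance cost has been studied for entropic regularization [2, 10], whereas here sampling makes the selection.

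Our proofs use the ray structure of Monge's problem [7], local Poisson approximation in the spirit of [9, 15], and the resampling idea of noise sensitivity [3]. The cones in our problem have macroscopic length, and their directions and widths depend on the whole sample through the optimal solution. We therefore need an approximation that is uniform in these parameters.

Section 2 gives the setting. Section 3 states and proves the results for $p=1$, Section 4 treats $p>1$, and Section 5 concludes.

## 2 Setting, Notation, and Background

### 2.1 Problem Class

Let $\mathcal X$ be a nonempty compact convex set of decisions in a Euclidean space. The cost is a maximum of finitely many *pieces*:
$$h(x,\xi)=\max_k h_k(x,\xi),\qquad h_k(x,\xi)=a_k(x)\cdot\xi+b_k(x).$$
Each $a_k$ is affine, and each $b_k$ is finite and convex on an open set containing $\mathcal X$. By linear programming duality, this covers two-stage linear programs with finite recourse value whose right-hand side and technology matrix are affine in $\xi$. If only the right-hand side is random, the $a_k$ do not depend on $x$. We then speak of *constant slopes* and merge pieces that have the same slope.

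The scenarios $\xi_1,\xi_2,\ldots$ are independent, with law $P$, density $f$, and support $\Xi\subseteq\mathbb R^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive constants whose values may change.

**Assumption A1.** *The density $f$ is continuous and positive on $\Xi$ and zero elsewhere. Either $\Xi$ is compact and convex with nonempty interior (the bounded case), or $\Xi=\mathbb R^d$ and $f(\xi)\le Ce^{-c|\xi|}$ (the full-support case).*

In both cases, the density $\tilde f$ of $\xi_2-\xi_1$ satisfies
$$\tilde f(v)\le Ce^{-c|v|}.\tag{1}$$

Fix an order $p\ge1$ and a budget $\rho>0$. The sampled problem is $V_N=\min_{x\in\mathcal X}F_N(x)$, where
$$F_N(x)=\max_{\gamma\ge0}\Big\{\sum_{i,j\le N}\gamma_{ij}h(x,\xi_j):\ \sum_j\gamma_{ij}=\frac1N\ \ \forall i,\quad\sum_{i,j}\gamma_{ij}|\xi_i-\xi_j|^p\le\rho\Big\}.\tag{2}$$
For $p=1$, this is the model of [18] with equal nominal probabilities.

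### 2.2 Background on Effective Scenarios

To *remove* a set $J$ of scenarios means to impose $\gamma_{ij}=0$ for all $j\in J$ in (2). An infeasible maximization has value $-\infty$. The set $J$ is *effective* if its removal lowers $V_N$, and *ineffective* otherwise [16]. Let $e_j=e_{j,N}$ equal one if $\{j\}$ is effective and zero if not. We call $e_j$ the *label* of scenario $j$.

Linear programming duality gives $F_N(x)=\min_{\lambda\ge0}\Phi_N(x,\lambda)$, where
$$\Phi_N(x,\lambda)=\rho\lambda+\frac1N\sum_i\max_j\big\{h(x,\xi_j)-\lambda|\xi_j-\xi_i|^p\big\}.\tag{3}$$
Let $A_i(x,\lambda)$ be the set of indices attaining the $i$th maximum. The next lemma is due to [18] for metric costs. We include a proof that covers every $p$.

**Lemma 1.** *Let $(x_N,\lambda_N)$ minimize $\Phi_N$, and write $A_i=A_i(x_N,\lambda_N)$.*

*(i) If $A_i=\{j\}$ for some $i$, then $j$ is effective.*

*(ii) Every set disjoint from $\bigcup_iA_i$ is ineffective.*

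*(iii) Every worst-case plan at $x_N$ is supported on pairs with $j\in A_i$.*

*(iv) If $p=1$ and $i\notin A_i$, then $i\notin\bigcup_lA_l$.*

*Proof.* After removing $J$, the optimal value is the infimum of the convex function obtained from (3) by maximizing only over $j\notin J$. In (i), this function is strictly below $\Phi_N$ at $(x_N,\lambda_N)$. In (ii), it equals $\Phi_N$ near that point and hence has the same minimum. Part (iii) is complementary slackness. For (iv), if source $i$ strictly prefers some $j$ to itself, the triangle inequality shows that every source strictly prefers $j$ to $i$. □

### 2.3 The Limiting Problem

Set $H_{x,\lambda}(\xi)=\sup_{\zeta\in\Xi}\{h(x,\zeta)-\lambda|\zeta-\xi|^p\}$ and
$$\Phi(x,\lambda)=\rho\lambda+\int H_{x,\lambda}\,dP,\qquad\bar\Phi_N(x,\lambda)=\rho\lambda+\frac1N\sum_iH_{x,\lambda}(\xi_i).$$
These are the dual objectives for the Wasserstein balls on all of $\Xi$, centered at $P$ and at the empirical distribution [5, 12]. In particular, $\bar V_N=\min\bar\Phi_N$ is the value of the standard data-driven model [14].

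**Assumption A2.** *The function $\Phi$ has a unique minimizer $(x^*,\lambda^*)$ on $\mathcal X\times[0,\infty)$, and $\lambda^*>0$. The affine functions $h_k(x^*,\cdot)$ are distinct.*

When we omit the arguments $x$ and $\lambda$, they equal $x^*$ and $\lambda^*$. Let $A(\xi)$ be the set of maximizers in $H(\xi)$. The *cell* of piece $k$ is
$$C_k=\{\xi\in\Xi:h_k(\xi)>h_l(\xi)\text{ for all }l\ne k\}.$$
The cells are relatively open and cover $\Xi$ up to a null set.

**Lemma 2.** *Assume A1–A2, and let $\Xi$ be bounded or $p=1$. Almost surely, all minimizers of $\Phi_N$ and of $\bar\Phi_N$ converge to $(x^*,\lambda^*)$. In the bounded case, almost surely, every sequence $(y_N,\lambda_N)\to(x^*,\lambda^*)$ also satisfies*
$$\max_i\ \max_{j\in A_i(y_N,\lambda_N)}\operatorname{dist}\big((\xi_i,\xi_j),\operatorname{graph}A\big)\to0.\tag{4}$$

*Proof.* Almost surely, the scenarios are dense in $\Xi$, and their empirical distribution converges to $P$ together with its first moment. Both dual objectives are at least $\rho\lambda+N^{-1}\sum_ih(x,\xi_i)$. In the bounded case, both converge to $\Phi$ uniformly on compact sets, which gives convergence of minimizers. By density, every limit of pairs appearing in (4) lies in the compact graph of $A$.

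In the full-support case with $p=1$, we have $H_{x,\lambda}=h(x,\cdot)$ if $\lambda\ge\max_k|a_k(x)|$, and $H_{x,\lambda}=\infty$ otherwise. So both minima have upper limit at most $\Phi(x^*,\lambda^*)$, and the minimizers are bounded. Let $(x,\lambda)$ be a limit of minimizers $(x_N,\lambda_N)$. For each fixed $j$, the minimum is eventually at least
$$h(x_N,\xi_j)-\lambda_N|\xi_j|-\lambda_NN^{-1}\sum_i|\xi_i|.$$
Hence $h(x,\cdot)-\lambda|\cdot|$ is bounded above on a dense set, which forces $\lambda\ge\max_k|a_k(x)|$. It follows that $\Phi(x,\lambda)=\rho\lambda+\int h(x,\cdot)\,dP\le\Phi(x^*,\lambda^*)$. □

## 3 Effective Scenarios for the 1-Wasserstein Distance

Throughout this section, $p=1$. Call piece $k$ *critical* if $|a_k(x^*)|=\lambda^*$.

**Assumption A3.** *(i) The norms $|a_k(x)|$ of the critical pieces have a common value $L(x)$ for $x$ near $x^*$. (ii) In the bounded case, each set $\{h_k=h_l\}$, $k\ne l$, meets $\partial\Xi$ in a set of zero surface measure.*

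Part (i) is automatic if the slopes are constant, if they are fixed multiples of one vector $a(x)$, or if at most one piece is critical. Part (ii) is automatic if $\Xi$ is strictly convex.

### 3.1 Categories of Points and a Poisson Model

Define three subsets of the interior of $\Xi$:
$$D_0=\{H>h\},\qquad D_1=\{H=h\}\cap\bigcup_{|a_k|<\lambda^*}C_k,\qquad D_*=\{H=h\}\cap\bigcup_{|a_k|=\lambda^*}C_k.$$
They partition $\Xi$ up to a null set, since $H>h$ in the interior of any cell with $|a_k|>\lambda^*$. For $\xi\in D_*\cap C_k$, put $u(\xi)=a_k/\lambda^*$. For a unit vector $u$, let $\ell(\xi,u)=\sup\{r:\xi+ru\in\Xi\}$. Under full support, $D_0$ is empty, $D_*$ is the union of the steepest cells, and $\ell=\infty$.

**Lemma 3.** *Assume A1–A3 in the bounded case. For almost every $\xi$:*

*(i) if $\xi\in D_0$, then $A(\xi)$ is a single point $T(\xi)\ne\xi$;*

*(ii) if $\xi\in D_1$, then $A(\xi)=\{\xi\}$;*

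*(iii) if $\xi\in D_*\cap C_k$, then $A(\xi)=\{\xi+ru(\xi):0\le r\le\ell(\xi,u(\xi))\}\subseteq C_k$.*

*Proof.* The function $H$ is Lipschitz, so we may assume it is differentiable at $\xi$. If $\zeta\in A(\xi)\setminus\{\xi\}$, then $h(\zeta)-\lambda^*|\zeta-\cdot|$ touches $H$ from below at $\xi$. Thus $\nabla H(\xi)=\lambda^*(\zeta-\xi)/|\zeta-\xi|$, and $A(\xi)$ lies on one ray from $\xi$. Along this ray, the maximized function is convex. On $D_0$, its maximum exceeds its initial value and is therefore attained only at the far endpoint. This proves (i).

On $C_k\cap\{H=h\}$, the inequality $H\ge h_k$ gives $\nabla H(\xi)=a_k$. This proves (ii) and identifies the ray in (iii). On that ray,
$$h(\xi)+\lambda^*r=h_k(\xi+ru)\le h(\xi+ru)\le H(\xi)+\lambda^*r=h(\xi)+\lambda^*r.$$
So the whole segment is optimal, and $h=h_k$ on it. For $l\ne k$, the affine function $h_k-h_l$ is nonnegative on the segment and positive at $\xi$. It can vanish only at the far endpoint. By A3(ii) and Fubini's theorem, the lines in direction $a_k$ with such an endpoint form a null set. □

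Put $\kappa=(d-1)/2$. For $\xi\in\operatorname{int}\Xi$ and a unit vector $u$, let $\Pi(\xi,u)$ be the Poisson process of points $(r,y)\in(0,\infty)^2$ with intensity
$$r^{d-1}f(\xi+ru)\,dr\cdot\kappa y^{\kappa-1}\,dy.$$
Here $r$ represents distance along the ray and $y$ represents misalignment. For $0\le t<\infty$, choose the point with $y<t$ that maximizes the score $r(t-y)$. Let $R_t(\xi,u)$ be its first coordinate, or zero if there is no such point. Set $R_\infty=\ell$. Then
$$\Pr(R_t=0)=\exp\big(-t^\kappa m(\xi,u)\big),\qquad m(\xi,u)=\int_0^\infty r^{d-1}f(\xi+ru)\,dr.$$
The budgets spent on $D_0$ and $D_*$ are
$$\rho_0=\int_{D_0}|T(\xi)-\xi|\,dP,\qquad B(t)=\int_{D_*}\mathbb E R_t(\xi,u(\xi))\,dP.$$

**Lemma 4.** *Assume A1–A3 and $P(D_*)>0$. Then $B$ is continuous and strictly increasing on $[0,\infty]$, and finite on $[0,\infty)$. There is a unique $t^*\in[0,\infty]$ such that*
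$$\rho_0+B(t^*)=\rho.\tag{5}$$

*Proof.* Finiteness follows from (1) and $\mathbb ER_t\le t^\kappa\int r^df(\xi+ru)\,dr$. Adding the optimality inequalities at two values of $t$ shows that $R_t$ is nondecreasing. For $t<t'<\infty$, the event $R_t=0<R_{t'}$ has positive probability, so $B$ is strictly increasing.

At a fixed finite $t$, the finitely many points with $y<t+1$ almost surely have distinct nonzero scores. Hence $R_s=R_t$ for $s$ near $t$, and dominated convergence gives continuity. For any $r_0<\ell$, there is almost surely a point with $r>r_0$, and its score exceeds $r_0t$ for large $t$. Thus $R_t\uparrow\ell$, which gives continuity at infinity.

Under full support, $\rho_0=0$ and $B(\infty)=\infty$. In the bounded case, Lemma 3 and Danskin's formula show that the right and left derivatives of $\Phi(x^*,\cdot)$ at $\lambda^*$ are $\rho-\rho_0$ and $\rho-\rho_0-B(\infty)$. Optimality of $\lambda^*>0$ gives $0\le\rho-\rho_0\le B(\infty)$. □

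If $P(D_*)=0$, set $t^*=0$. We say that the problem is in the **random regime** if $P(D_*)>0$ and $0<t^*<\infty$.

Let $\mu_t$ be the law of $(\xi,\zeta,e)$, where $\xi\sim P$ and
$$(\zeta,e)=\begin{cases}(T(\xi),\,0),&\xi\in D_0,\\(\xi,\,1),&\xi\in D_1,\\\big(\xi+R_tu(\xi),\ \mathbf 1\{R_t=0\}\big),&\xi\in D_*.\end{cases}$$
Under $\mu_{t^*}$, the conditional probability of $e=1$ given $\xi$ is
$$\pi(\xi)=\begin{cases}0,&\xi\in D_0,\\1,&\xi\in D_1,\\\exp\big(-(t^*)^\kappa\,m(\xi,u(\xi))\big),&\xi\in D_*.\end{cases}$$

### 3.2 Main Results

Let $\omega_{d-1}$ be the volume of the unit ball in $\mathbb R^{d-1}$, and put
$$\varepsilon_N=\tfrac12(\omega_{d-1}N)^{-2/(d-1)}.$$

**Theorem 1** (Limit law). *Let $p=1$ and assume A1–A3. Almost surely, the following hold for every choice of minimizers $(x_N,\lambda_N)$ of $\Phi_N$ and worst-case plans $\gamma^N$ at $x_N$.*

*(i) The measures $\sum_{i,j}\gamma^N_{ij}\,\delta_{(\xi_i,\xi_j,e_i)}$ converge weakly to $\mu_{t^*}$.*

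*(ii) Lemma 1 classifies all but $o(N)$ scenarios. The number of effective scenarios is $N\int\pi\,dP+o(N)$. So is the least number of scenarios left by any removal that preserves $V_N$.*

*(iii) If $P(D_*)>0$, then $\big(L(x_N)/\lambda_N-1\big)^+/\varepsilon_N\to t^*$.*

The random regime arises in the standard uses of the model.

**Proposition 1.** *Let $p=1$ and assume A1.*

*(i) Under full support, every problem satisfying A2–A3 is in the random regime, whatever the value of $\rho>0$.*

*(ii) Suppose that the slopes are constant and that $\int h(x,\cdot)\,dP$ has a unique minimizer $x_0$. Suppose also that $h(x_0,\cdot)$ is not constant on $\Xi$ and that A3(ii) holds at $x_0$. With cells taken at $x_0$, let*
$$L_0=\max_{k:\,C_k\neq\emptyset}|a_k|,\qquad\bar\rho=\sum_{|a_k|=L_0}\int_{C_k}\ell(\xi,a_k/L_0)\,dP\in(0,\infty].$$
*For every $0<\rho<\bar\rho$, Assumptions A2–A3 hold with $(x^*,\lambda^*)=(x_0,L_0)$, and the problem is in the random regime.*

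To study prediction, divide $\mathbb R^d$ into a grid of cubes of side $\sigma_N\to0$. Let $\mathcal G_N$ record the cube containing each of $\xi_1,\ldots,\xi_N$. Define
$$\operatorname{err}_N=\min_{\hat e}\ \mathbb E\Big[\frac1N\sum_i\mathbf 1\{\hat e_i\ne e_i\}\Big],$$
where the minimum is over all $\mathcal G_N$-measurable predictions. The predictor may know $h$, $f$, and $\rho$ and use unlimited computation.

**Theorem 2** (Precision threshold). *Let $p=1$ and assume A1–A3, constant slopes, and the random regime.*

*(i) If $\sigma_NN^{1/(d-1)}\to\infty$, then $\operatorname{err}_N\to\int\min(\pi,1-\pi)\,dP>0$.*

*(ii) If $\sigma_NN^{1/(d-1)}\to0$, then $\operatorname{err}_N\to0$.*

**Theorem 3** (Exact discretization error). *Let $p=1$ and assume A1–A3 and the random regime. Suppose that no piece with $|a_k|>\lambda^*$ attains $h(x^*,\cdot)$ anywhere on $\Xi$, as is automatic under full support. Then, almost surely,*
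$$\frac{\bar V_N-V_N}{\varepsilon_N}\ \longrightarrow\ \lambda^*\int_0^{t^*}\big(\rho-B(s)\big)\,ds\ \in(0,\infty).$$

### 3.3 Results for a Single Piece

We first give a concentration bound that allows parameters to be chosen after the sample is seen.

**Lemma 5.** *For each $N$, let $\alpha$ range over at most $N^C$ values, and let $K_\alpha\subset\mathbb R^d$ be Borel sets of volume at most $N^{-7/8}$. Let $z_i^\alpha$ be a measurable function, the same for all $i$, of $\xi_i$ and the set of scenarios in $\xi_i+K_\alpha$. If $|z_i^\alpha|\le N^{1/8}$, then almost surely*
$$\max_\alpha\Big|\frac1N\sum_iz_i^\alpha-\mathbb Ez_1^\alpha\Big|\to0.$$

*Proof.* Replace $\xi_l$ by an independent copy $\xi_l'$. Besides term $l$, this changes only terms with $\xi_i\in(\xi_l-K_\alpha)\cup(\xi_l'-K_\alpha)$. Given $\xi_l$ and $\xi_l'$, their number is binomial with mean at most $CN^{1/8}$. For each $q\ge2$, the change in $\sum_iz_i^\alpha$ therefore has $L^q$ norm at most $C_qN^{1/4}$.

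By Jensen's inequality, the same bound holds for the martingale differences $M_l$ obtained by revealing the scenarios in order. Burkholder's inequality [6] and Minkowski's inequality give
$$\Big\|\sum_lM_l\Big\|_q\le C_q\Big(\sum_l\|M_l\|_q^2\Big)^{1/2}\le C_qN^{3/4}.$$
Take $q$ large, and apply Markov's inequality, a union bound, and the Borel–Cantelli lemma. □

A *kernel* on nonempty index sets $(A_i)$ is a stochastic matrix $(g_{ij})$ with $g_{ij}=0$ for $j\notin A_i$. Its *empirical law* is
$$\nu_N=\frac1N\sum_{i,j}g_{ij}\,\delta_{(\xi_i,\xi_j,\mathbf 1\{i=j\})}.$$
For a unit vector $u$ and $t\ge0$, define
$$S_{u,t}(v)=(1+t\varepsilon_N)\,u\cdot v-|v|,\qquad A_i^{u,t}=\arg\max_jS_{u,t}(\xi_j-\xi_i).$$

**Proposition 2.** *Under A1, the following holds almost surely. For every sequence $(u_N,t_N)\to(u,t)$ with $t<\infty$ and all kernels on $(A_i^{u_N,t_N})$, the law $\nu_N$ converges weakly to that of*
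$$\big(\xi,\ \xi+R_t(\xi,u)u,\ \mathbf 1\{R_t(\xi,u)=0\}\big),\qquad\xi\sim P,$$
*and the mean of $|\zeta-\xi|$ converges to its mean under this law. In the bounded case, the same holds for $t=\infty$, provided $t_N\varepsilon_N\to0$.*

*Proof. Step 1: reduction to a finite net.* Fix an integer $\tau$. Let $\varphi(\xi,\zeta,e)$ be bounded and continuous, or equal to $\pm|\zeta-\xi|$. Almost surely, for large $N$, all distances between scenarios are at most $\Delta_N=(\log N)^2$.

Choose a net of mesh $\varepsilon_N/N$, of polynomial size, in the product of the unit sphere and $[0,\tau]$. For a net point $\alpha$, put $S^\pm(v)=S_\alpha(v)\pm3\varepsilon_N|v|/N$. For large $N$, we have $S^-\le S_{u',t'}\le S^+$ whenever $(u',t')$ is within one mesh of $\alpha$.

Among the scenarios within distance $\Delta_N$ of $\xi_i$, let $J_i^\alpha$ consist of those $j$ for which
$$S^+(\xi_j-\xi_i)\ge\max_{l:\,|\xi_l-\xi_i|\le\Delta_N}S^-(\xi_l-\xi_i).$$
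For large $N$, this set contains $A_i^{u',t'}$. The right side is nonnegative, as $l=i$ shows. Hence $J_i^\alpha$ is determined by the scenarios in $\xi_i+K_\alpha$, where $K_\alpha=\{|v|\le\Delta_N:S^+(v)\ge0\}$.

The set $K_\alpha$ is a truncated cone of angle $O(\varepsilon_N^{1/2})$ and volume $O(\Delta_N^d/N)$. Thus Lemma 5 applies to
$$z_i^\alpha=\max_{j\in J_i^\alpha}\varphi(\xi_i,\xi_j,\mathbf 1\{i=j\}).$$
For a nearest net point $\alpha_N$ to $(u_N,t_N)$, it gives $\int\varphi\,d\nu_N\le\mathbb Ez_1^{\alpha}\big|_{\alpha=\alpha_N}+o(1)$.

*Step 2: the Poisson limit.* Consider any deterministic net points $\alpha_N=(u_N',t_N')\to(u,t)$. Use the coordinates
$$v=r(u_N'+w),\qquad r>0,\quad w\perp u_N',\quad\sqrt{1+|w|^2}=1+\varepsilon_Ny.$$
Then $S_{\alpha_N}(v)=\varepsilon_Nr(t_N'-y)$ and $dv=r^{d-1}dr\,dw$. The set of $w$ with $y\le y_0$ has volume
$$\omega_{d-1}(2\varepsilon_Ny_0+\varepsilon_N^2y_0^2)^\kappa=N^{-1}y_0^\kappa(1+\varepsilon_Ny_0/2)^\kappa.\tag{6}$$
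For large $N$, all nonzero points of $K_{\alpha_N}$ have $y\le\tau+1$.

Condition on $\xi_1=\xi\in\operatorname{int}\Xi$. The coordinates $(r,y)$ of the vectors $\xi_j-\xi$, $j\ge2$, with $y\le\tau+1$ form a binomial point process. By (6), its intensity converges to that of $\Pi(\xi,u)$ whenever $r\ne\ell(\xi,u)$. The intensity is dominated by $C_\xi r^{d-1}e^{-cr}y^{\kappa-1}$, so it converges in $L^1$. The process therefore converges in total variation to the restriction of $\Pi(\xi,u)$.

In this strip, $S^\pm/\varepsilon_N=r(t_N'-y)+O(r/N)$. The finitely many limiting scores are almost surely distinct and nonzero. So, with probability tending to one, $J_1^{\alpha_N}$ is the single index prescribed by the definition of $R_t$. Moreover, (1) and (6) give
$$\mathbb E\max_{j\in J_1^{\alpha_N}}|\xi_j-\xi_1|^2\le N\int_{K_{\alpha_N}}|v|^2\tilde f(v)\,dv\le C.$$
Thus $\mathbb Ez_1^{\alpha_N}$ converges to the integral of $\varphi$ under the claimed limit. Apply this to all integers $\tau$ and to both signs of $|\zeta-\xi|$ and of a countable convergence-determining family. This proves the case $t<\infty$.

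*Step 3: the case $t=\infty$.* A chosen displacement $v$ satisfies $|v|\le(1+t_N\varepsilon_N)u_N\cdot v$. Hence any weak limit has $\zeta=\xi+ru$ with $0\le r\le\ell(\xi,u)$. Adding the optimality inequalities shows that $u_N\cdot v$ is at least its value for any maximizer at a fixed parameter $s<t_N$. The limiting mean of $r$ is therefore at least $\int\mathbb ER_s\,dP$ for every $s$. Since $R_s\uparrow\ell$, we get $r=\ell>0$ almost surely, and so $e=0$. □

### 3.4 Results for Several Pieces

**Proposition 3.** *Under A1–A3, the following holds almost surely. Let $(y_N,\lambda_N)\to(x^*,\lambda^*)$ be any sequence. If $P(D_*)>0$, put*
$$t_N=\big(L(y_N)/\lambda_N-1\big)/\varepsilon_N$$
*and suppose that $t_N^+\to t$, with $t<\infty$ under full support. If $P(D_*)=0$, take $t=0$. Then all kernels on $(A_i(y_N,\lambda_N))$ satisfy*
$$\nu_N\to\mu_t\ \text{ weakly},\qquad\int|\zeta-\xi|\,d\nu_N\to\rho_0+B(t).$$

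*Proof.* Write $A_i=A_i(y_N,\lambda_N)$, and let $A_i^k$ be the corresponding set when $h$ is replaced by $h_k$. Since $h\ge h_k$,
$$j\in A_i\ \text{ and }\ h(y_N,\xi_j)=h_k(y_N,\xi_j)\quad\Longrightarrow\quad j\in A_i^k.\tag{7}$$
If $|a_k|<\lambda^*$, then $A_i^k=\{i\}$ for large $N$. If $k$ is critical, then $A_i^k\subseteq A_i^{u_N,t_N^+}$ with $u_N=a_k(y_N)/L(y_N)$. Also $t_N\varepsilon_N\to0$.

We claim that almost every $\xi\in C_k\cap(D_1\cup D_*)$ has a neighborhood $U$ such that
$$A_i\subseteq A_i^k\quad\text{whenever }\xi_i\in U\text{ and }N\text{ is large}.\tag{8}$$
In the bounded case, $A(\xi)\subseteq C_k$ by Lemma 3. The graph of $A$ is compact, so (4) places all destinations from a small $U$ in a fixed compact subset of $C_k$. Piece $k$ is active there at $y_N$ for large $N$, and (7) applies.

Under full support, $t_N^+$ is bounded and no piece has $|a_l|>\lambda^*$. For $l\ne k$ and all $j$, we therefore have
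$$h_l(y_N,\xi_j)-\lambda_N|\xi_j-\xi_i|\le h_l(y_N,\xi_i)+C\varepsilon_N\Delta_N.$$
For $\xi_i$ in a compact subset of $C_k$, the right side is eventually below $h_k(y_N,\xi_i)$. Only piece $k$ can then be active at a maximizer, and (8) follows.

Next, $|\zeta-\xi|$ is uniformly integrable under $\nu_N$. This is clear in the bounded case. Under full support, (7) bounds each displacement from $i$ by the sum over critical $k$ of $\max_{j\in A_i^k}|\xi_j-\xi_i|$. Each of these families is uniformly integrable, because Proposition 2 gives both weak convergence and convergence of the mean. In particular, $(\nu_N)$ is tight.

Let $\nu$ be a weak limit. Its first marginal is $P$. Apply Proposition 2 and (8) to test functions supported on $\{\xi\in U\}$. Countably many such neighborhoods cover almost all of $D_1\cup D_*$, so $\nu$ agrees with $\mu_t$ over that set. Over $D_0$, (4) and Lemma 3 give $\zeta=T(\xi)\ne\xi$, and hence $e=0$. Thus $\nu=\mu_t$, and uniform integrability gives convergence of the means. □

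### 3.5 Proofs of Main Results

*Proof of Theorem 1.* Suppose that $P(D_*)>0$, and let $y_N\to x^*$. For fixed $s\in[0,\infty)$, set
$$\Lambda_N(s)=L(y_N)/(1+s\varepsilon_N).$$
Every subgradient of $\Phi_N(y_N,\cdot)$ at $\Lambda_N(s)$ equals $\rho-\int|\zeta-\xi|\,d\nu_N$ for some kernel. By Proposition 3 and (5), every choice of these subgradients satisfies
$$\partial_\lambda\Phi_N(y_N,\Lambda_N(s))\to B(t^*)-B(s).\tag{9}$$
The limit is positive for $s<t^*$ and negative for $s>t^*$. By convexity, the minimizers in $\lambda$ are eventually below $\Lambda_N(s)$ in the first case and above it in the second. Taking $y_N=x_N$, as Lemma 2 permits, proves (iii).

Proposition 3 now applies at $(x_N,\lambda_N)$ with $t=t^*$, whether or not $P(D_*)>0$. Compare a kernel that stays at $i$ whenever possible with one that leaves $i$ whenever possible. They have the same limit, so only $o(N)$ indices satisfy $i\in A_i\ne\{i\}$.

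For every other index, Lemma 1 gives $e_i=\mathbf 1\{i=j\}$ for all $j\in A_i$. Since $N\gamma^N$ is a kernel, (i) and the count of effective scenarios follow. Finally, an ineffective set contains no effective scenario, and $\{i:i\notin A_i\}$ is an ineffective set. This completes (ii). □

*Proof of Proposition 1.* (i) Here $\lambda^*=\max_k|a_k|$. Choose a slope $a$ of that norm, and take the piece with the largest intercept among those with slope $a$. Its cell contains $sa$ for large $s$. So $P(D_*)>0$, $\rho_0=0$, and $B(\infty)=\infty$.

(ii) Choose $\rho'\in(\rho,\bar\rho)$. Every point of a cell $C_k$ remains in that cell for $x$ close enough to $x_0$. If $|a_k|=L_0$, moving in direction $a_k$ gains at least $L_0$ per unit distance. By Fatou's lemma, for $x$ near $x_0$ and all $\lambda\ge0$,
$$\Phi(x,\lambda)\ge\int h(x,\cdot)\,dP+\rho\lambda+\rho'(L_0-\lambda)^+.$$
Equality holds at $(x_0,L_0)$, because $h(x_0,\cdot)$ is $L_0$-Lipschitz on $\Xi$. This point is a strict local minimizer of the convex function $\Phi$, and hence its unique minimizer. Finally, $D_0=\emptyset$ and $0<\rho<B(\infty)=\bar\rho$. □

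*Proof of Theorem 2.* Let $W_N=\Pr(e_1=1\mid\mathcal G_N)$. By exchangeability, $\operatorname{err}_N=\mathbb E\min(W_N,1-W_N)$.

*Step 1: replacing the optimization by a fixed cone.* Let $K_N(u,s)=\{v\ne0:S_{u,s}(v)\ge0\}$. The intensity calculation in Proposition 2 gives
$$N\,P\big(\xi+K_N(u,s)\big)\to s^\kappa m(\xi,u),\qquad\xi\in\operatorname{int}\Xi.\tag{10}$$
For $\xi_1\in D_*$, let $\tilde e$ indicate that $G=\xi_1+K_N(u(\xi_1),t^*)$ contains no scenario. For other $\xi_1$, let $\tilde e=\pi(\xi_1)$. On $D_0\cup D_1$, (4), (8), and Lemma 1 give $e_1=\tilde e$ eventually, almost surely.

On $D_*$, the direction in (8) is exactly $u(\xi_1)$ because the slopes are constant, and $t_N\to t^*$. Fix a small $\eta>0$. Eventually, $e_1=1$ if the cone with parameter $t^*+\eta$ is empty, and $e_1=0$ if the cone with parameter $t^*-\eta$ is occupied. Using (10) and letting $\eta\downarrow0$, we get $\Pr(e_1\ne\tilde e)\to0$. Also $\mathbb E[\tilde e\mid\xi_1]\to\pi(\xi_1)$ almost surely.

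*Step 2: resampling.* Draw $(\xi_j')$ as a conditionally independent copy of the sample given $\mathcal G_N$, and mark its associated quantities with primes. The pairs $(\xi_j,\xi_j')$ are independent, and $|\xi_j-\xi_j'|\le\sqrt d\,\sigma_N$. Approximation in $L^1(P)$ by uniformly continuous functions shows that
$$\mathbb E|\phi(\xi_1)-\phi(\xi_1')|\to0\quad\text{for every bounded Borel }\phi.\tag{11}$$

*Step 3: proof of (i).* Condition on $(\xi_1,\xi_1')$. The covariance of $\tilde e$ and $\tilde e'$ vanishes unless both points lie in $D_*$. In that case, put $q=P(G)$, $q'=P(G')$, and $q''=\Pr(\xi_2\in G,\ \xi_2'\in G')$. The absolute covariance is
$$\big|(1-q-q'+q'')^{N-1}-\big((1-q)(1-q')\big)^{N-1}\big|\le N(q''+qq').$$
By (10), $Nqq'\to0$ in probability.

For fixed $\xi_1$ and $\eta>0$, the convergence of intensities gives a compact $E\subset\operatorname{int}\Xi$ with $\limsup NP(G\setminus E)\le\eta$. If $\xi_2\in E$, then for large $N$ the conditional density of $\xi_2'$ on their common cube is at most $C\sigma_N^{-d}$. Within this cube, $G'$ lies at distance $O(N^{-1/(d-1)})$ from a line, so it occupies volume at most $C\sigma_N/N$. Therefore
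$$Nq''\le\eta+o(1)+Nq\cdot\frac{C}{N\sigma_N^{d-1}}.$$
The last term tends to zero. Hence the bounded conditional covariance tends to zero in probability, and
$$\mathbb E\Big[\mathbb E\big[\tilde e-\pi(\xi_1)\mid\mathcal G_N\big]^2\Big]=\mathbb E\big[(\tilde e-\pi(\xi_1))(\tilde e'-\pi(\xi_1'))\big]\to0.$$
With Step 1 and (11), this gives $\mathbb E|W_N-\pi(\xi_1)|\to0$, which proves (i).

*Step 4: proof of (ii).* By (11), with probability tending to one, $\xi_1$ and $\xi_1'$ lie in the same one of the sets $D_0$, $D_1$, and $D_*\cap C_k$. In that event, $\tilde e\ne\tilde e'$ requires some $\xi_j-\xi_1$, $j\ge2$, to be within $2\sqrt d\,\sigma_N$ of the boundary of one of finitely many fixed cones.

At height $r$ along the axis, this boundary layer has cross-sectional volume at most $C\sigma_N(\sigma_N+|r|N^{-1/(d-1)})^{d-2}$. By (1),
$$\Pr(\tilde e\ne\tilde e')\le o(1)+CN\sigma_N\big(\sigma_N+N^{-1/(d-1)}\big)^{d-2}\to0.$$
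Consequently, $\operatorname{err}_N\le2\,\mathbb E[W_N(1-W_N)]=\Pr(e_1\ne e_1')\to0$. □

*Proof of Theorem 3.* Let $y_N\to x^*$, and write $L=L(y_N)$ and $\bar F_N(y)=\min_\lambda\bar\Phi_N(y,\lambda)$. The hypothesis implies that $\rho_0=0$ and that $h(y_N,\cdot)$ is $L$-Lipschitz on $\Xi$ for large $N$. We first show that, for large $N$,
$$\bar F_N(y_N)=\rho L+\frac1N\sum_ih(y_N,\xi_i)=\Phi_N(y_N,L).\tag{12}$$

For $\lambda\ge L$, both dual objectives equal $\rho\lambda+N^{-1}\sum_ih(y_N,\xi_i)$. For $\lambda<L$ under full support, $\bar\Phi_N$ is infinite. For $\lambda<L$ in the bounded case, move every scenario in a critical cell along its slope to the boundary. The average distance $\bar\ell_N$ over all $N$ scenarios has lower limit at least $B(\infty)>\rho$, since $\ell$ is continuous at interior points. Thus $\bar\Phi_N(y_N,\lambda)-\bar\Phi_N(y_N,L)\ge(L-\lambda)(\bar\ell_N-\rho)>0$. This proves (12).

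By (9), a minimizer of $\Phi_N(y_N,\cdot)$ has the form $\Lambda_N(s_N)$ with $s_N\to t^*$. Integrating the derivative from this minimizer to $L$ gives
$$\frac{\bar F_N(y_N)-F_N(y_N)}{\varepsilon_N}=L\int_0^{s_N}\frac{\partial_\lambda\Phi_N(y_N,\Lambda_N(s))}{(1+s\varepsilon_N)^2}\,ds\ \longrightarrow\ \lambda^*\int_0^{t^*}(\rho-B(s))\,ds.$$
Bounded convergence applies because the numerator is monotone in $s$ and converges at $s=0$ and $s=t^*+1$.

Finally, let $x_N$ and $\bar x_N$ minimize $F_N$ and $\bar F_N$. Then
$$\bar F_N(\bar x_N)-F_N(\bar x_N)\le\bar V_N-V_N\le\bar F_N(x_N)-F_N(x_N).$$
Both sequences converge to $x^*$ by Lemma 2, which completes the proof. □

### 3.6 Discussion

By exchangeability, Theorem 1(i) implies that any fixed number of pairs $(\xi_i,e_i)$ become independent, with each label Bernoulli with parameter $\pi(\xi_i)$. A rule that declares the scenarios in a fixed Borel set $E$ effective has limiting error
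$$\int_E(1-\pi)\,dP+\int_{\Xi\setminus E}\pi\,dP.$$
In the random regime, this is positive for every $E$. For constant slopes, Theorem 2 shows that the obstacle persists even for a predictor that sees the whole sample on a grid much finer than the typical spacing $N^{-1/d}$, as long as the grid is much coarser than $N^{-1/(d-1)}$.

The function $\pi$, however, is determined by the underlying problem, and its integral over a region is the limiting fraction of scenarios that lie there and are effective. The worst-case plan also has a deterministic limit. In the random regime, the continuous problem has infinitely many worst-case plans, since the budget $\rho-\rho_0$ can be spent arbitrarily along the rays from $D_*$. Sampling selects the plan given by $R_{t^*}$.

Theorem 3 shows, under its hypotheses, that restricting the ball to the sample is negligible on the statistical scale $N^{-1/2}$ exactly when $d\le4$.

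**Example 1.** Consider $d$ products with independent demands uniform on $[0,1]$ and order quantities in $[0,1]^d$. The unit shortage cost is $b$ and the unit holding cost is $c$, with $b>c>0$. Put $w=c/(b+c)$. The risk-neutral order is $1-w$ for each product, and Proposition 1(ii) applies with $\bar\rho=\sqrt d\,w^{d+1}/(d+1)$.

For $0<\rho<\bar\rho$, the critical region is $D_*=(1-w,1)^d$, where every product is short. Outside it, $\pi=1$ almost everywhere. Inside it,
$$\pi(\xi)=\exp\Big(-(t^*)^\kappa\,d^{\,d/2-1}\min_l\,(1-\xi^{(l)})^d\Big).$$
So, apart from a vanishing fraction, the ineffective scenarios are those with shortages in every product, and even among them the labels are random.

## 4 Comparison with Higher Wasserstein Orders

Let $p>1$ and let $\Xi$ be bounded. Wherever the Lipschitz function $H$ is differentiable, each $\zeta\in A(\xi)$ satisfies $\nabla H(\xi)=\lambda^*p|\zeta-\xi|^{p-2}(\zeta-\xi)$. Hence $A(\xi)=\{T(\xi)\}$ almost everywhere, and the limiting worst-case distribution $P^*=P\circ T^{-1}$ is unique. Nevertheless, the labels need not become deterministic.

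Let $D$ be the union of the interiors of the cells with $a_k\ne0$. Let $Z_d$ be the volume of the Voronoi cell of the origin when the origin is added to a unit-rate Poisson process in $\mathbb R^d$. It satisfies $\mathbb EZ_d=1$; see, e.g., [9].

**Theorem 4** (Poisson–Voronoi law). *Let $p>1$, and assume A1–A2 in the bounded case. The restriction of $P^*$ to $D$ has a density $g$. For every continuous $\varphi$ on $\Xi$,*
$$\frac1N\sum_{j:\,\xi_j\in D}e_j\,\varphi(\xi_j)\ \longrightarrow\ \int_D\varphi(\zeta)\Big(1-\mathbb E\exp\big(-Z_d\,g(\zeta)/f(\zeta)\big)\Big)\,dP(\zeta)$$
*in probability. If $P(D)=1$, the limiting fraction of effective scenarios is at most $1-\mathbb Ee^{-Z_d}\le1-1/e$.*

*Proof. Step 1: localization.* Fix $k$ with $a_k\ne0$, and let $v\ne0$ minimize $\psi(w)=\lambda^*|w|^p-a_k\cdot w$. For $\zeta\in\operatorname{int}C_k$, the first-order condition shows that $\zeta\in A(\xi)$ implies $\xi=\zeta-v$. Put
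$$G_k=\{\zeta\in\operatorname{int}C_k:\zeta-v\in\Xi,\ \zeta\in A(\zeta-v)\}.$$
Then $g(\zeta)=f(\zeta-v)\mathbf 1_{G_k}(\zeta)$ on $\operatorname{int}C_k$. By (4) and Lemma 1, each point of $\operatorname{int}C_k\setminus G_k$ has a neighborhood in which all scenarios are eventually ineffective.

For almost every $\zeta\in G_k$, the point $\zeta-v$ is interior and $A(\zeta-v)=\{\zeta\}$. Define $A_i^k$ at $(x_N,\lambda_N)$ as in Section 3.4, now with order $p$. By (4) and (7), we can choose deterministic balls $U'$ around $\zeta-v$ and $U$ around $\zeta$ with the following properties for large $N$:

- the closures of $U'$ and $U'+v$ lie in $\operatorname{int}\Xi$, and the closure of $U-v$ lies in $U'$;
- $A_i\subseteq A_i^k$ whenever $\xi_i\in U'$;
- $j\in A_i$ and $\xi_j\in U$ imply $\xi_i\in U'$.

*Step 2: nearest neighbors.* Let $\psi_N$ and $v_N\to v$ be the analogues of $\psi$ and $v$ at $(x_N,\lambda_N)$. Define the norm $\|w\|=(w^\top\nabla^2\psi(v)w/2)^{1/2}$ and the function $\chi_N(w)=(\psi_N(v_N+w)-\psi_N(v_N))^{1/2}$. Then
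$$A_i^k=\arg\min_j\chi_N(\xi_j-\xi_i-v_N).$$
The function $\chi_N$ is nondecreasing along rays, and $\chi_N(w)/\|w\|\to1$ as $w\to0$ and $N\to\infty$. Distances below refer to $\|\cdot\|$.

Put $\delta_N=N^{-1/d}$ and fix $M\ge1$. Call $j$ *exposed* if, for some $r\ge M\delta_N$, a ball of radius $r/2$ centered at distance $r$ from $\xi_j$ lies in $\Xi$ and contains no scenario. At each dyadic scale, such a ball contains one of a bounded number of balls of comparable radius determined by $\xi_j$. Since $f$ is bounded below on $\Xi$,
$$\Pr(j\text{ is exposed})\le\sum_{l\ge0}Ce^{-c2^{ld}M^d}\le Ce^{-cM^d}.\tag{13}$$

For $|\eta|<1$ and $v'$ near $v$, let $z_j(v',\eta)$ indicate that some $i\ne j$ satisfies
$$\|\xi_j-\xi_i-v'\|\le(M+1)\delta_N,\qquad\|\xi_j-\xi_i-v'\|\le\|\xi_l-\xi_i-v'\|+\eta\delta_N\quad\forall l\ne j.$$
Let $v_N'$ be a nearest point to $v_N$ in a deterministic net of mesh $1/N$. For fixed $\eta\in(0,1)$, large $N$, and $\xi_j\in U$, we claim that
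$$z_j(v_N',-\eta)\le e_j\le z_j(v_N',\eta)+\mathbf 1\{j\text{ is exposed}\}.\tag{14}$$

For the lower bound, the witnessing $\xi_i$ lies in $U'$. The properties of $\chi_N$ give $A_i^k=\{j\}$, so $j$ is effective.

For the upper bound, an effective $j$ belongs to $A_i^k$ for some $\xi_i\in U'$. The distance $r=\|\xi_j-\xi_i-v_N\|$ tends to zero uniformly because the sample becomes dense. The ball of radius $r/2$ around $\xi_i+v_N$ then lies in $\Xi$ and, if $r>0$, contains no scenario. So either $j$ is exposed or $r<M\delta_N$. In the second case, comparing $\chi_N$ with the norm gives $z_j(v_N',\eta)=1$.

*Step 3: the limit.* The variable $z_j$ depends only on the scenarios within $O(\delta_N)$ of $\xi_j$ and $\xi_j-v'$. Hence Lemma 5 applies to $\varphi(\xi_j)z_j(v',\pm\eta)$ for continuous $\varphi\ge0$ supported in $U$.

Condition on $\xi_j=\zeta\in U$, and let $v'\to v$ deterministically. The two neighborhoods are disjoint for large $N$, since $v\ne0$. After rescaling by $\delta_N^{-1}$, the other scenarios in them converge in total variation to independent Poisson processes of rates $f(\zeta)$ and $f(\zeta-v)$.

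Now let $\eta\downarrow0$ and then $M\to\infty$. The limiting expectations of both indicators $z_j(v',\pm\eta)$ tend to the probability that the second process meets the Voronoi cell of the origin in the first. By a linear change of variables, this cell has volume distributed as $Z_d/f(\zeta)$. The probability is therefore
$$1-\mathbb E\exp\big(-Z_df(\zeta-v)/f(\zeta)\big).$$

Together with (13) and (14), this identifies the limit in probability on $U$. Countably many such balls cover almost all of $G_k$. From any subsequence, we can extract another along which these local limits hold almost surely. Every weak limit of $N^{-1}\sum_je_j\delta_{\xi_j}$ is dominated by $P$, so it has the stated density on $D$. Since $P(\partial D)=0$, the convergence follows.

Finally, $s\mapsto1-\mathbb Ee^{-sZ_d}$ is increasing and concave, and $\int_D(g/f)\,dP\le1$. Two applications of Jensen's inequality give the last assertion. □

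At points of $D$ where $g/f$ is close to one, the limiting probability of effectiveness is close to $1-\mathbb Ee^{-Z_d}$. This number depends on the dimension alone.

## 5 Conclusion and Future Research

For piecewise affine costs and Euclidean transportation, under the stated regularity assumptions, this paper identified the large-sample law of effective scenarios. For the 1-Wasserstein distance, the conditions of [18] classify almost all scenarios in a large sample. In the random regime, however, the labels they return depend on fine alignments among the sampled points. The quantities that converge are the probability of effectiveness and the selected worst-case plan, and we gave both explicitly.

Several cases remain open. Our proofs do not cover polyhedral norms, shrinking radii, or discrete and stratified scenario sets such as those in the experiments of [18]. We also have not identified the limit when critical slopes have equal norms at $x^*$ but not nearby, so that A3(i) fails. A further question is how the Poisson law propagates through the stages of a sampled scenario tree.
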